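\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{\LARGE\bf The Communication Cost of Distributed Optimization\\ under an Approximate Consensus Constraint in Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes of a directed graph (digraph), each with a convex cost on $\R^p$ and its own decision variable, under the constraint that any two variables differ by at most $\epsilon$. This problem serves as a substitute for exact consensus in distributed versions of the Alternating Direction Method of Multipliers (ADMM). We ask how many bits a link must carry in order to solve it, and find that the substitute is exponentially harder than the original. For an error of $\delta\epsilon$ in the average cost and fixed $p$, the answer is $\min\{n,\delta^{-(p-1)/2}\}$ up to logarithmic factors, for Lipschitz costs when $p\ge3$ and for smooth Lipschitz costs when $p=2$. The upper bound holds on every strongly connected digraph and is attained by an asynchronous algorithm that optimizes over bodies of constant width. The lower bound holds whenever a bounded number of links separates two large parts of the network, even for a single ADMM projection step. In high dimension there is a sharp threshold: a fraction $1/\sqrt2$ of the saving offered by the tolerance can be collected with polynomially many bits, while any larger fraction requires exponentially many in large networks.
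\end{abstract}

\section{Introduction}

This paper concerns distributed optimization problems in which the nodes have to agree only up to a tolerance. Such problems enter ADMM on digraphs through \cite{khatana,jiang}. There, exact averaging is replaced by a consensus protocol that stops in finite time, and the constraint $x_i=x_j$ is weakened to $\|x_i-x_j\|\le\epsilon$ for all pairs of nodes. In \cite{jiang}, the weakened problem is the one to which ADMM is applied, and one update is the Euclidean projection onto its feasible set. The algorithm then uses an approximate average in place of this projection, and its guarantee has an additive term proportional to $\epsilon$. The optimal values of the two problems also differ by $O(\epsilon)$, so such a guarantee does not tell them apart. What does it cost to actually solve the weakened problem, or to actually compute the projection? The question matters whenever nodes can use the tolerance to lower their costs. That viewpoint is taken in \cite{koppel}, where only neighbors are constrained.

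For exact consensus, the cutting-plane approach of Tsitsiklis and Luo \cite{tl} needs a number of bits that is polynomial in $p$ and in the logarithm of the accuracy. Refinements for distributed convex programs are given in \cite{vww,ghadiri}. For the weakened problem, these techniques yield roughly $n$ bits per link when applied to all the variables, or roughly $\delta^{-(p-1)}$ bits when applied to a discretized convex body that contains them. In computational geometry, $O(\delta^{-(p-1)/2})$ extreme points are known to determine the diameter of a \emph{given} set within a factor $1+\delta$ (see \cite{ahv}), and one-pass algorithms with space polynomial in $p$ cannot improve on the factor $\sqrt2$ by a constant \cite{as}. These results address neither the choice of the points nor interactive protocols. We are not aware of earlier work on the communication complexity of the weakened problem.

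We treat the problem as the joint choice of a body of constant width, inside which every node minimizes its own cost. Our contributions are the following.
\begin{itemize}
\item We give an asynchronous algorithm whose load per link is $\delta^{-(p-1)/2}$ up to logarithmic factors, the square root of the generic bound above (Theorem~\ref{th:up}).
\item We prove a matching lower bound for randomized interactive protocols. It applies already to the projection step of \cite{jiang} (Theorem~\ref{th:low} and Corollary~\ref{cor}).
\item We show that $1/\sqrt2$ is exactly the fraction of the saving that can be collected without exponential dependence on the dimension (Theorem~\ref{th:jung}).
\end{itemize}
For nonsmooth costs in the plane, our bounds do not match.

\section{Preliminaries}

\subsection{Notation and graph theory}

The Euclidean norm is $\|\cdot\|$, the unit sphere of $\R^p$ is $\mathbb S$, and $\|q\|_\infty=\max_{\mathbb S}|q|$. The letters $C$ and $c_p$ denote positive constants that depend only on $p$.

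The network is a strongly connected digraph with nodes $v_1,\dots,v_n$, $n\ge3$. Among the partitions of the nodes into two parts of size at least $n/3$, fix one, $(\mathcal A,\mathcal B)$, with the fewest links between the parts. The number of these links, in both directions, is the \emph{cut width} $\chi$. The directed ring has $\chi=2$. So does a pair of equal stars with linked hubs, whose diameter is only $3$.

\subsection{Convex bodies}

The support function of a compact convex set $K$ is $h(y)=\max_{x\in K}y^Tx$. Every finite, convex, positively homogeneous function is a support function, and $\|h-h'\|_\infty$ is the Hausdorff distance between the corresponding sets. The set $K$ has \emph{constant width} $1$ if $h(u)+h(-u)=1$ on $\mathbb S$, in which case its diameter is $1$. We use three classical facts.
\begin{itemize}
\item[(G1)] A set of diameter at most $1$ lies in a body of constant width $1$ \cite{bf}.
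\item[(G2)] (Jung) A compact set of diameter at most $1$ lies in a ball of radius $1/(2\alpha_p)$ centered in its convex hull, where $\alpha_p=\sqrt{(p+1)/(2p)}$ \cite{bf}.
\item[(G3)] (Gr\"unbaum) A half-space containing the centroid of a convex body contains at least $1/e$ of its volume \cite{grunbaum}.
\end{itemize}

\subsection{Polynomials on the sphere}

For $p\ge2$ and $j\ge1$, let $\PP_j$ be the space of odd continuous functions on $\mathbb S$ whose restriction to each great circle is a trigonometric polynomial of degree at most $2^j$. We extend them to $\R^p$ by positive homogeneity. Fix a set $U_j\subset\mathbb S$ that comes within angle $2^{-j-1}$ of every point of $\mathbb S$ and has size $2\le M_j\le C2^{j(p-1)}$. Bernstein's inequality \cite{dl} bounds the derivative of $q\in\PP_j$ along a great circle by $2^j\|q\|_\infty$. Consequently,
\begin{align}
|q(y)-q(y')|&\le2^{j+1}\|q\|_\infty\|y-y'\|,\label{lip}\\
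\|q\|_\infty&\le2\max_{u\in U_j}|q(u)|.\label{norming}
\end{align}
Thus $\PP_j$ is finite-dimensional, with the Euclidean norm $\|q\|_j=(\sum_{u\in U_j}q(u)^2)^{1/2}$. For a linear functional $\ell$, put $|\ell|_j=\max\{\ell[q]:q\in\PP_j,\|q\|_\infty\le1\}$. By \eqref{norming} and the Hahn--Banach theorem, $\ell$ is \emph{represented} on $\PP_j$ by a vector $\nu\in\R^{U_j}$ such that
\begin{equation}\label{rep}
\ell[q]=\sum_{u\in U_j}\nu_uq(u),\qquad \sum_{u\in U_j}|\nu_u|\le2|\ell|_j.
\end{equation}

\section{Problem Formulation}

Node $v_i$ privately knows $f_i:\R^p\to\R$. For $X=(x_1,\dots,x_n)$, define
\begin{align*}
F(X)&=\frac1n\sum_{i=1}^nf_i(x_i),\\
\C&=\{X:\|x_i-x_j\|\le\epsilon\ \text{for all }i,j\}.
\end{align*}
Let $F_\epsilon=\min_{\C}F$, and let $F_0$ be the minimum of $F$ under exact consensus, $x_1=\dots=x_n$.

\begin{assumption}\label{a1}
Each $f_i$ is convex and $G$-Lipschitz. Both minima are attained with all $x_i\in[-R,R]^p$, where $R\ge2\epsilon$.
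\end{assumption}

We call $F_0-F_\epsilon$ the \emph{saving}. It lies in $[0,G\epsilon]$, so $G\epsilon$ is the natural unit of accuracy. For $0<\delta\le1/2$, a \emph{$\delta$-solution} is a point
\[
X\in\C\quad\text{with}\quad F(X)\le F_\epsilon+\delta G\epsilon .
\]
Node $v_i$ has to output only its own component $x_i$. The next assumption is needed only for $p=2$. Given costs with Lipschitz gradients satisfy it once $\epsilon$ is small.

\begin{assumption}\label{a2}
Each $\nabla f_i$ exists and is $(G/\epsilon)$-Lipschitz.
\end{assumption}

The $z$-update in \cite{jiang} is the projection $\Pi_\C(a)$ of a vector $a=(a_1,\dots,a_n)$, where $v_i$ holds $a_i$. We say that $X$ is a \emph{$\gamma$-projection} if $\frac1n\|X-\Pi_\C(a)\|^2\le\gamma^2\epsilon^2$.

\section{Asynchronous Operation and Communication Primitives}

\subsection{Asynchrony description}

Links deliver bits in order, after arbitrary finite delays. A node may compute, write to an outgoing link, or wait for the next bit on an incoming link of its choice. Hence outputs do not depend on the delays. As is customary in communication complexity, local computation is exact and free, the digraph and the parameters are known, and the nodes may share random bits. A protocol must succeed with probability at least $2/3$ on every input. Its \emph{load} $B$ is the largest number of bits that any link carries in any execution.

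The lower bounds use only one property of this model.
\begin{itemize}
\item[(V)] Once the random bits and the inputs of $\mathcal A$ are fixed, the outputs of $\mathcal A$ take at most $2^H$ values, where $H=\chi(B+1)$. The same holds for $\mathcal B$.
\end{itemize}
Indeed, these outputs are determined by at most $\chi$ incoming strings of length at most $B$. If nodes also have clocks and run for $T_0$ ticks, a link has at most $(2T_0+1)^B$ timed histories, so the bounds lose only a factor $\log_2(2T_0+1)$.

\subsection{Flooding and aggregation}

Fix a root, a spanning tree directed towards it, and one directed away from it. Along these trees, a node can \emph{flood} a message to all nodes, and the nodes can \emph{aggregate} (sum or minimize) integers and all learn the result. For $m$-bit data, either operation has load $O(m+\log n)$.

\section{Main Results}

The algorithm has two layers. Algorithm~\ref{alg1} searches for the position of a body of constant width, and it calls Algorithm~\ref{alg2} to optimize the shape. In the algorithms and in all proofs, we rescale so that $\epsilon=1$. For the upper bounds we also take $G=1$ and $f_i(0)=0$.

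\subsection{Algorithm~\ref{alg1}}

We first need a Jackson-type approximation that preserves both convexity and width.

\begin{lemma}\label{l1}
There is $C_0\ge1$, depending only on $p$, with the following property. If $h$ is the support function of a body of constant width $1$ containing $0$, then for each $j\ge1$ there is a support function $h_j$ with $h_j-\frac12\|\cdot\|\in\PP_j$ and $\|h_j-h\|_\infty\le C_04^{-j}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

Let $\eta$ be the largest number in $\{\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eta}
24\eta(2b+2)^p\le\delta,\qquad b=\lceil\log_{3/2}(2R/\eta)\rceil .
\end{equation}
Then $\eta\ge c_p\delta/\log^p(R/\delta)$. Let $J$ be the least integer with $C_04^{-J}\le\eta$, and put $r_j=5C_04^{-j}$. For $w=(w_1,\dots,w_J)$ with $w_j\in\PP_j$, write $\bar w=\sum_jw_j$ and $h_w=\frac12\|\cdot\|+\bar w$. The set of \emph{shapes} is
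\[
\W=\{w:\ \|w_j\|_\infty\le r_j\text{ for all }j,\ h_w\text{ is convex}\}.
\]
It is compact and convex, and it contains $0$. Since $\bar w$ is odd, each $h_w$ is the support function of a body $K_w$ of constant width $1$. Define
\[
\phi(c,w)=\frac1n\sum_i\min_{x\in c+K_w}f_i(x),\quad V(c)=\min_{w\in\W}\phi(c,w).
\]

The procedure $\textsc{Eval}(c)$ runs Algorithm~\ref{alg2} independently $\lceil\log_2(3(2b+1)^p)\rceil$ times. A run is aborted, with result $w=0$, if it would exceed four times the bound on its expected load derived in Appendix~\ref{app:up}. For each result $w$, the nodes aggregate $\phi(c,w)$ to within $\eta$. The procedure returns the smallest of these numbers together with its pair $(c,w)$. Algorithm~\ref{alg1} is a nested ternary search on the returned numbers. Its output always belongs to $\C$.

\begin{algorithm}[t]
\caption{Optimization over Bodies of Constant Width}\label{alg1}
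\begin{algorithmic}[1]
\STATE \textbf{Main:} obtain $(c,w)$ from $\textsc{Search}()$. Node $v_i$ outputs a minimizer of $f_i$ over $c+K_w$.
\STATE \textbf{Procedure} $\textsc{Search}(c_1,\dots,c_k)$:
\STATE If $k=p$, return $\textsc{Eval}(c_1,\dots,c_p)$
\STATE $I\leftarrow[-R,R]$
\FOR{$b$ rounds}
\STATE Call $\textsc{Search}(c_1,\dots,c_k,t)$ at both trisection points $t$ of $I$
\STATE Delete the outer third of $I$ next to the point with the larger returned number (either one in a tie)
\ENDFOR
\STATE Return $\textsc{Search}(c_1,\dots,c_k,\text{midpoint of }I)$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm~\ref{alg2}}

Fix $c$, and let $f_i^*$ be the convex conjugate of $f_i$. By the minimax theorem, $\min_{c+K_w}f_i=\varphi_i(\bar w)$, where for $q\in\PP_J$
\begin{equation}\label{dual}
\varphi_i(q)=\max_{\|y\|\le1}\big\{y^Tc-f_i^*(y)-\tfrac12\|y\|+q(y)\big\}.
\end{equation}
Under Assumption~\ref{a2}, set $\hat\varphi_i=\varphi_i$ and $L_j=8\cdot4^j$. Otherwise, set $\kappa=2+\ln M_J$, $L_j=60\kappa/\eta$, and
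\begin{align*}
\|q\|_\diamond&=2\Big(\sum_{u\in U_J}|q(u)|^\kappa\Big)^{1/\kappa},\\
\hat\varphi_i(q)&=\min_{q'\in\PP_J}\Big\{\varphi_i(q')+\frac{\|q-q'\|_\diamond^2}{2\eta}\Big\}.
\end{align*}
From now on, $\hat\varphi_i(w)$ and $\ell[w]$ stand for $\hat\varphi_i(\bar w)$ and $\ell[\bar w]$.

\begin{lemma}\label{l2}
The function $\hat\varphi_i$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\varphi_i-\eta\le\hat\varphi_i\le\varphi_i$. It has subgradients $\ell_i(w)$ with $|\ell_i(w)|_J\le1$ such that, for $w,w'\in\W$ and $j\le J$,
\begin{equation}\label{coco}
|\ell_i(w')-\ell_i(w)|_j^2\le L_jD_i(w',w),
\end{equation}
where $D_i(w',w)=\hat\varphi_i(w')-\hat\varphi_i(w)-\ell_i(w)[w'-w]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

Let $\Phi$, $\ell$ and $D$ be the averages over $i$ of $\hat\varphi_i$, $\ell_i$ and $D_i$. Algorithm~\ref{alg2} minimizes $\Phi$ over $\W$, and all nodes keep identical copies of its iterates. It rests on the following ideas.
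\begin{itemize}
\item Level $j$ has its own snapshot $s^j\in\W$. To \emph{refresh} it, the nodes aggregate vectors representing $\ell_i(s^j)$ on $\PP_j$. This takes $M_j$ numbers.
\item Fine levels are expensive but have a small range $r_j$. Level $j$ is therefore refreshed with probability inversely proportional to $M_j$.
\item In each iteration, one random node corrects the snapshots by flooding one direction and one number per level.
\end{itemize}
The parameters are
\begin{gather*}
S=\sum_{j=1}^JL_jM_j^2r_j^2,\qquad T=8J\big\lceil\sqrt{S/\eta}\,\big\rceil,\\
\theta=\frac{4J}T,\qquad\beta_j=\frac1{2JM_j},\qquad\rho_j=\frac{4\theta L_j}{\beta_j}.
\end{gather*}
Real numbers are sent with precision $\eta/\sum_j2r_j(M_j+1)$.

\begin{algorithm}[t]
\caption{Multilevel Shape Optimization}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} position $c$. \textbf{Initialization:} $w\leftarrow0$.
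\FOR{$\lceil\log_2(2C_0/\eta)\rceil$ stages}
\STATE $z\leftarrow w$; for all $j$, set $s^j\leftarrow w$ and refresh level $j$
\FOR{$T$ iterations}
\STATE $\xi\leftarrow\theta z+\sum_j\beta_js^j+(1-\theta-\sum_j\beta_j)w$
\STATE The root floods a uniformly random index $i$
\STATE For each $j$, node $v_i$ represents $\ell_i(\xi)-\ell_i(s^j)$ on $\PP_j$ by $\nu$, draws $u_j\in U_j$ with probability proportional to $|\nu_u|$, and floods $u_j$ and $t_j=\operatorname{sign}(\nu_{u_j})\sum_u|\nu_u|$ ($t_j=0$ if $\nu=0$)
\STATE Define $g_j[q]=\ell(s^j)[q]+t_jq(u_j)$ on $\PP_j$
\STATE $z^+\leftarrow\operatorname{argmin}_{z'\in\W}\sum_j\big(g_j[z'_j]+\frac{\rho_j}2\|z'_j-z_j\|_j^2\big)$
\STATE For each $j$, with probability $\beta_j$ (decided by the root), set $s^j\leftarrow w$ and refresh level $j$
\STATE $w\leftarrow\xi+\theta(z^+-z)$; $z\leftarrow z^+$
\ENDFOR
\STATE $w\leftarrow$ average of the values of $w$ at the starts of the $T$ iterations
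\ENDFOR
\STATE Return $w$
\end{algorithmic}
\end{algorithm}

\subsection{Communication analysis}

Put $N_\delta=\min\{n,\delta^{-(p-1)/2}\}$. The notation $\tO$ hides a factor $C\log^C(nR/(\delta\epsilon))$.

\begin{theorem}[Upper bound]\label{th:up}
Let $p\ge2$. Suppose that Assumption~\ref{a1} holds, and also Assumption~\ref{a2} if $p=2$. On every strongly connected digraph, a $\delta$-solution can be computed with load $\tO(N_\delta)$. For $p=2$ without Assumption~\ref{a2}, load $\tO(\min\{n,1/\delta\})$ suffices.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:up}.
\end{proof}

\begin{theorem}[Lower bound]\label{th:low}
Let $p\ge2$. On every digraph of cut width $\chi$, a protocol that computes a $\delta$-solution for all costs satisfying Assumptions~\ref{a1} and~\ref{a2} has load at least $c_pN_\delta/\chi-2$.
\end{theorem}

\begin{corollary}[The $z$-update]\label{cor}
Let $p\ge2$, $0<\gamma\le2$ and $N'=\min\{n,\gamma^{-(p-1)}\}$. For inputs with $\|a_i\|\le2\epsilon$, the least load of a protocol that computes a $\gamma$-projection lies between $c_pN'/\chi-2$ and $CN'\log^C(n/\gamma)$.
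\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app:low}.
\end{proof}

Next, we let $p$ grow and ask for only a fraction $\alpha$ of the saving:
\begin{equation}\label{frac}
X\in\C,\qquad F(X)\le F_0-\alpha(F_0-F_\epsilon)+\delta G\epsilon .
\end{equation}

\begin{theorem}[Threshold]\label{th:jung}
Consider the costs that satisfy Assumption~\ref{a1}, for any $p\ge1$.
\begin{itemize}
\item[(i)] For $\alpha=\alpha_p>1/\sqrt2$, a deterministic protocol achieves \eqref{frac} with load $O(p^2\log^2(npR/(\delta\epsilon)))$, where the constant is absolute.
\item[(ii)] For each $\alpha\in(1/\sqrt2,1]$ there are $\delta,c_\alpha>0$, depending only on $\alpha$, such that every protocol achieving \eqref{frac} has load at least $c_\alpha\min\{n,e^{c_\alpha p}\}/\chi-4$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:jung}.
\end{proof}

\begin{remark}
Since $\alpha_1=1$, the scalar problem has polylogarithmic load, as does exact consensus in every fixed dimension. The exponential gap between the two problems opens at $p=2$.
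\end{remark}

\begin{remark}
Suppose that an iterative method sends a bounded number of bits per link and iteration, and yields a $\delta_k$-solution after $k$ iterations, uniformly in $n$. Theorem~\ref{th:low}, applied to two linked stars, gives $\delta_k=\Omega(k^{-2/(p-1)})$. For $p\ge4$, such a method therefore cannot keep an $O(1/k)$ rate like that of \cite{jiang} while removing the additive term proportional to $\epsilon$.
\end{remark}

\begin{remark}
The exponent $(p-1)/2$ is that of the metric entropy of convex bodies \cite{bron}. Thus finding a good body costs about as much as naming one. The momentum in Algorithm~\ref{alg2} and its potential argument come from Katyusha \cite{az} and its loopless form \cite{khr}. They were combined with compression in \cite{adiana}, and sampling from a difference appears in \cite{cjst}. What we add is the decomposition of the shape into levels, with a separate snapshot and a separate constant in \eqref{coco} for each level.
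\end{remark}

\section{Illustrative Example}

Let $\epsilon=1$ and $n=p+1$, let $a_1,\dots,a_n\in\mathbb S$ be the vertices of a regular simplex, and let $f_i(x)=\|x-a_i\|$. By convexity and symmetry, it suffices to consider $x_i=ta_i$, which costs $1-t$ for $t\le1$. Exact consensus forces $t=0$. A common ball of diameter $1$ allows $t=1/2$. The edges of the simplex have length $2\alpha_p$, so $\C$ allows $t=1/(2\alpha_p)$. The resulting costs are:
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 &$p=1$&$p=2$&$p=3$&$p\to\infty$\\\hline
$F_0$&1&1&1&1\\
best ball&0.5&0.5&0.5&0.5\\
$F_\epsilon$&0.5&0.423&0.388&0.293\\\hline
\end{tabular}
\end{center}
The best ball collects exactly the fraction $\alpha_p$ of the saving. Moreover, $\Pi_\C(a)=a/(2\alpha_p)$, while the average of the $a_i$ is $0$. Averaging thus misses the projection by at least $\epsilon/2$ at every node.

\section{Conclusions and Future Directions}

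We determined, up to logarithmic factors, the worst-case load of optimization under a pairwise tolerance and of the associated ADMM projection. In high dimension, choosing a common ball is cheap, and no protocol of subexponential load guarantees a larger constant fraction of the saving.

For nonsmooth costs in the plane, the exponent of $1/\delta$ lies between $1/2$ and $1$, and we have not determined it. It would also be useful to obtain Theorem~\ref{th:up} deterministically, with fewer logarithmic factors and inexpensive local computations.

\appendices

\section{Proofs of Lemmas~\ref{l1} and~\ref{l2}}\label{app:lem}

\emph{Lemma~\ref{l1}.} For $Q\in SO(p)$, define $t\in[0,\pi]$ by $\cos t=\operatorname{tr}(Q)/p$. The Frobenius distance from $Q$ to $I$ is $2\sqrt p\sin(t/2)$. Hence, for $0<\tau\le\pi$, the Haar measure of $\{t\le\tau\}$ lies between $c_p\tau^d$ and $C\tau^d$, where $d=p(p-1)/2$. Put $s=p^2$ and $k=\lceil2^j/s\rceil$, and let $\omega$ be the probability density on $SO(p)$ proportional to
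\[
\big(\sin(kt/2)/\sin(t/2)\big)^{2s}.
\]
This expression is a polynomial in $\operatorname{tr}Q$ of degree $s(k-1)\le2^j$. It is at least $c_pk^{2s}$ for $t\le1/k$, and at most $C\min\{k,1/t\}^{2s}$ everywhere. Summing over dyadic ranges of $t$ and using $2s>d+2$, we get $\int t^2\omega\le C/k^2$.

Define $h_j(y)=\int h(Qy)\omega(Q)\,dQ$. It is a support function, and $h_j(u)+h_j(-u)=1$ on $\mathbb S$. A great circle has the form $O_\vartheta u$, where $O_\vartheta$ rotates a plane by the angle $\vartheta$. By invariance of the Haar measure,
\[
h_j(O_\vartheta u)=\int h(Qu)\,\omega(QO_\vartheta^T)\,dQ ,
\]
which is a trigonometric polynomial in $\vartheta$ of degree at most $2^j$. Therefore $h_j-\frac12\|\cdot\|\in\PP_j$.

The matrix $\int Q\omega(Q)\,dQ$ commutes with every orthogonal matrix, so it equals $\lambda I$. Taking traces gives $0\le1-\lambda=\int(1-\cos t)\omega\le C4^{-j}$. The body lies in the unit ball, so $h$ is $1$-Lipschitz. By Jensen's inequality, $h_j(u)\ge h(\lambda u)\ge h(u)-(1-\lambda)$ on $\mathbb S$. Since $h_j-h$ is odd, it follows that $\|h_j-h\|_\infty\le1-\lambda$.

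\emph{Lemma~\ref{l2}.} By \eqref{dual}, $\varphi_i$ is convex and $1$-Lipschitz, and infimal convolution preserves both properties.

Under Assumption~\ref{a2}, $f_i^*$ is $1$-strongly convex. For $w\in\W$, the maximand in \eqref{dual} is $\Gamma_w(y)=y^Tc-f_i^*(y)-h_w(-y)$. It is $1$-strongly concave because $h_w$ is convex. Let $y$ and $y'$ maximize $\Gamma_w$ and $\Gamma_{w'}$, and take $\ell_i(w)[q]=q(y)$. Then
\[
D_i(w',w)=\Gamma_{w'}(y')-\Gamma_{w'}(y)\ge\tfrac12\|y-y'\|^2,
\]
and \eqref{lip} gives \eqref{coco}.

In the other case, $\|q\|_\infty\le\|q\|_\diamond\le2e\|q\|_\infty$. The first inequality yields $\varphi_i-\eta/2\le\hat\varphi_i\le\varphi_i$. Half the squared $\ell_\kappa$ norm is $(\kappa-1)$-smooth in that norm \cite{bcl}. Keeping the minimizer $q'$ fixed and using $2e^2<15$, we find for each $q$ a functional $\ell$ such that
\[
\hat\varphi_i(q+d)\le\hat\varphi_i(q)+\ell[d]+\frac{15\kappa}\eta\|d\|_\infty^2,\quad d\in\PP_J.
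\]
By convexity, $\ell$ is the derivative of $\hat\varphi_i$ at $q$. Combining this bound at $\bar w'$ with the subgradient inequality at $\bar w$ gives
\[
0\le D_i(w',w)+(\ell_i(w')-\ell_i(w))[d]+\frac{15\kappa}\eta\|d\|_\infty^2 .
\]
Minimizing over $d\in\PP_j$ proves \eqref{coco}.

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

\emph{Step 1: one iteration of Algorithm~\ref{alg2}.} Since $\theta\le1/2$ and $\sum_j\beta_j\le1/2$, all iterates lie in $\W$. Let $w^*$ minimize $\Phi$ on $\W$, and put
\[
\bar\Phi=\Phi-\Phi(w^*),\qquad Z=\sum_j\frac{\rho_j}2\|z_j-w_j^*\|_j^2 .
\]
A superscript $+$ marks values after the iteration, and $\Delta=z^+-z$. Expectations in this step are conditional on the past.

By \eqref{norming} and \eqref{coco},
\begin{align*}
D_i(w',w)&\le(\ell_i(w')-\ell_i(w))[w'-w]\\
&\le2\sum_j\sqrt{L_jD_i(w',w)}\,\|w'_j-w_j\|_j ,
\end{align*}
so $D(w',w)\le4J\sum_jL_j\|w_j'-w_j\|_j^2$. Since $w^+=\xi+\theta\Delta$ and $\rho_j\ge16J\theta L_j$,
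\begin{equation}\label{e1}
\Phi(w^+)\le\Phi(\xi)+\theta\ell(\xi)[\Delta]+\theta\sum_j\frac{\rho_j}4\|\Delta_j\|_j^2 .
\end{equation}
Let $g_j$ denote the functional before rounding, and write $g[w]=\sum_jg_j[w_j]$. Rounding changes $g[z^+-w^*]$ by at most $\eta$. The optimality of $z^+$ therefore gives
\begin{equation}\label{e2}
g[z^+-w^*]\le Z-Z^+-\sum_j\frac{\rho_j}2\|\Delta_j\|_j^2+\eta .
\end{equation}
The error $e_j=g_j-\ell(\xi)$ has mean zero on $\PP_j$. In the Euclidean norm $\|\cdot\|_*$ dual to $\|\cdot\|_j$, the functional $q\mapsto q(u_j)$ has norm at most $1$. Bounding the variance by the second moment and using \eqref{rep} and \eqref{coco}, we obtain
\begin{equation}\label{e3}
\E\|e_j\|_*^2\le\E t_j^2\le4L_jD(s^j,\xi).
\end{equation}
With $e[w]=\sum_je_j[w_j]$, we have
\[
\ell(\xi)[\Delta]=\ell(\xi)[w^*-z]+g[z^+-w^*]-e[\Delta]-e[z-w^*].
\]
The last term has mean zero, and $-e_j[\Delta_j]\le\frac{\rho_j}4\|\Delta_j\|_j^2+\|e_j\|_*^2/\rho_j$. Substituting into \eqref{e1} and using \eqref{e2}--\eqref{e3} yields
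\begin{align*}
\E[\Phi(w^+)+\theta Z^+]\le{}&\Phi(\xi)+\theta\ell(\xi)[w^*-z]\\
&+\sum_j\beta_jD(s^j,\xi)+\theta Z+\theta\eta .
\end{align*}
The affine function $\Lambda(\cdot)=\Phi(\xi)+\ell(\xi)[\cdot-\xi]$ satisfies $\Lambda\le\Phi$ and $\Lambda(s^j)+D(s^j,\xi)=\Phi(s^j)$. By the definition of $\xi$, the first two terms on the right equal
\[
\theta\Lambda(w^*)+\sum_j\beta_j\Lambda(s^j)+\Big(1-\theta-\sum_j\beta_j\Big)\Lambda(w).
\]
Hence
\begin{align*}
\E[\bar\Phi(w^+)+\theta Z^+]\le{}&\Big(1-\theta-\sum_j\beta_j\Big)\bar\Phi(w)\\
&+\sum_j\beta_j\bar\Phi(s^j)+\theta Z+\theta\eta .
\end{align*}
Also, $\E\bar\Phi(s^{j+})=(1-\beta_j)\bar\Phi(s^j)+\beta_j\bar\Phi(w)$. Thus the nonnegative potential $\Psi=\bar\Phi(w)+\sum_j\bar\Phi(s^j)+\theta Z$ obeys
\begin{equation}\label{pot}
\E\Psi^+\le\Psi-\theta\bar\Phi(w)+\theta\eta .
\end{equation}

\emph{Step 2: accuracy and load of Algorithm~\ref{alg2}.} We always have $Z\le\sum_j2\rho_jM_jr_j^2=16J\theta S$. Sum \eqref{pot} over a stage with input $w^{\rm in}$ and output $w^{\rm out}$. By convexity,
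\begin{align*}
\E\bar\Phi(w^{\rm out})&\le\frac{J+1}{\theta T}\bar\Phi(w^{\rm in})+\frac{16J\theta S}T+\eta\\
&\le\tfrac12\bar\Phi(w^{\rm in})+2\eta .
\end{align*}
Since $\bar\Phi(0)\le\sum_jr_j\le2C_0$, the final output satisfies $\E\bar\Phi(w)\le5\eta$.

A stage begins by aggregating $\sum_jM_j\le C\eta^{-(p-1)/2}$ numbers. An iteration floods $O(J)$ numbers and aggregates $\sum_j\beta_jM_j=1/2$ numbers in expectation. Each number has $O(\log(n/\eta))$ bits. It remains to bound $T$, using $M_j^2r_j^2\le C4^{j(p-3)}$ and $4^J\le C/\eta$.
\begin{itemize}
\item Under Assumption~\ref{a2}, $S\le CJ\eta^{-(p-2)}$ for all $p\ge2$.
\item Without it, $S\le C\kappa J\eta^{-(p-2)}$ for $p\ge3$, and $S\le C\kappa/\eta$ for $p=2$.
\end{itemize}
The expected load is therefore $\tO(\eta^{-(p-1)/2})$, except in the last case, where it is $\tO(1/\eta)$.

\emph{Step 3: Algorithm~\ref{alg1}.} By Markov's inequality, with probability at least $1/2$ a run is not aborted and has $\bar\Phi(w)\le20\eta$. In that case $\phi(c,w)\le V(c)+21\eta$, by Lemma~\ref{l2}. There are $(2b+1)^p$ calls of \textsc{Eval}. With probability at least $2/3$, each of them returns a number within $22\eta$ of $V(c)$. Assume that this happens.

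The set $c+K_w$ depends affinely on $(c,w)$ under Minkowski addition, so $V$ is convex. It is also $1$-Lipschitz. Both properties pass to $V_k$, the minimum of $V$ over $c_{k+1},\dots,c_p\in[-R,R]$. We claim that $\textsc{Search}(c_1,\dots,c_k)$ returns $V_k$ to within $\eta_k=22\eta(2b+2)^{p-k}$. This is true for $k=p$.

For the inductive step, let $\psi(t)=V_{k+1}(c_1,\dots,c_k,t)$, and let $t_1<t_2$ be the trisection points. If the right third is deleted, then $\psi(t_2)\ge\psi(t_1)-2\eta_{k+1}$. By convexity, $\psi\ge\psi(t_2)-2\eta_{k+1}$ on that third. The other case is symmetric, so each round raises $\min_I\psi$ by at most $2\eta_{k+1}$. The final interval has length at most $\eta$. The total error is at most $2b\eta_{k+1}+\eta+\eta_{k+1}\le\eta_k$, as claimed.

By (G1), the components of an optimal $X^*$ lie in $x_1^*+K$ for a body $K\ni0$ of constant width $1$. Apply Lemma~\ref{l1} to $K$, and put $h_0=\frac12\|\cdot\|$ and $w_j=h_j-h_{j-1}$. Then $w\in\W$, and $K_w$ is within Hausdorff distance $\eta$ of $K$. Hence $V_0\le V(x_1^*)\le F_\epsilon+\eta$. By \eqref{eta}, the output satisfies
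\[
F(X)\le V_0+\eta_0+\eta\le F_\epsilon+\delta .
\]
The number of runs of Algorithm~\ref{alg2} is $\tO(1)$, and $1/\eta=\tO(1/\delta)$. This proves the bounds in terms of $\delta$.

\emph{Step 4: load $\tO(n)$.} This is the standard center-of-gravity method with sparse cuts (cf.\ \cite{vww,ghadiri}). Start from the commonly known body
\[
\{(X,t):X\in\C\cap[-R,R]^{np},\ |t_i|\le2\sqrt pR\text{ for all }i\},
\]
and let $(X,t)$ be the centroid of the current body. Suppose that $f_i(x_i)>t_i+\delta/2$ for some $i$. The first such node floods an affine minorant of $f_i$ on the cube that exceeds $t_i$ at $x_i$, and the body is cut by it. Coefficients of $O(\log(R/\delta))$ bits suffice. If there is no such $i$, the centroid is \emph{accepted}, and the points with a larger value of $\sum_it_i$ are cut off.

Call a point of the initial body good if $t_i\ge f_i(x_i)$ for all $i$ and $\frac1n\sum_it_i\le F_\epsilon+\delta/2$. Shrinking the box $[0,p^{-1/2}]^{np}\times[1,2]^n$ towards an optimum by the factor $\delta/(8\sqrt pR)$ produces good points. By (G3), some good point is removed within $O(n\log(R/\delta))$ cuts, and only a cut of the second kind can remove it. The accepted centroid with the least $\sum_it_i$ is therefore a $\delta$-solution. Each cut has load $\tO(1)$.

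\section{Proofs of Theorem~\ref{th:low} and Corollary~\ref{cor}}\label{app:low}

\emph{Step 1: reduction.} Given $\|a_i\|\le2$, let $f_i(x)$ equal $\frac12\|x-a_i\|^2$ for $\|x-a_i\|\le4$, and $4\|x-a_i\|-8$ otherwise. Let $P$ project each component onto the ball of radius $2$ about $0$. It maps $\C$ into $\C$ and does not increase any $\|x_i-a_i\|$. On its range, $F(X)=\frac1{2n}\|X-a\|^2$. Hence $\Pi_\C(a)$ minimizes $F$ on $\C$, and both assumptions hold with $G=4$ and $R=2$. A $\delta$-solution $X$ satisfies
\[
\frac1{2n}\|PX-\Pi_\C(a)\|^2\le F(PX)-F_\epsilon\le4\delta ,
\]
so $PX$ is a $\sqrt{8\delta}$-projection. Theorem~\ref{th:up} now gives the upper bound of Corollary~\ref{cor}, and Theorem~\ref{th:low} follows from the lower bound of the corollary. We prove that bound next.

\emph{Step 2: inputs with an explicit projection.} Put $\mu=31\gamma$. We may assume $\mu\le1/12$, since otherwise the bound is trivial for small $c_p$. A maximal packing provides $u_1,\dots,u_N\in\mathbb S$ with $c_pN'\le N\le n/3$ and
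\[
\|u_j\pm u_l\|\ge12\mu\qquad(j\ne l).
\]
On a great circle through $u_j$, let $e_j^+$ and $e_j^-$ be the two points at Euclidean distance $\mu$ from $u_j$. Then $\|e_j^+-e_j^-\|\ge\mu$. Choose disjoint groups $\mathcal A_j\subset\mathcal A$ and $\mathcal B_j\subset\mathcal B$, $j\le N$, each of size $k=\lfloor n/(3N)\rfloor\ge n/(6N)$.

For $\sigma\in\{+,-\}^N$, write $e_j=e_j^{\sigma_j}$ and set
\[
(a_i,z_i)=\begin{cases}
(2e_j-u_j,\ \frac32e_j-u_j),&v_i\in\mathcal A_j,\\
(-u_j,\ \frac12e_j-u_j),&v_i\in\mathcal B_j,\\
(0,0),&\text{otherwise}.
\end{cases}
\]
Then $\|a_i\|\le1+2\mu\le2$. We claim that $z=\Pi_\C(a)$.

Match each $\mathcal A_j$ with $\mathcal B_j$, and keep only the constraints between matched nodes. Matched inputs are at distance $2$, so the projection onto this larger set moves each of them by $1/2$ towards the other. The result is $z$. It thus suffices to show that $z\in\C$.

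With $m_j=e_j-u_j$, the two points of group $j$ are $m_j\pm e_j/2$. Since $m_j^Te_j=\mu^2/2$, their squared norms are at most $\frac14+\frac32\mu^2<1$. They also lie within $\frac32\mu$ of $\pm u_j/2$. For points $z',z''$ of groups $j\ne l$, we therefore have $\|z'+z''\|\ge6\mu-3\mu$, and
\begin{align*}
\|z'-z''\|^2&=2\|z'\|^2+2\|z''\|^2-\|z'+z''\|^2\\
&\le1+6\mu^2-9\mu^2\le1 .
\end{align*}
This proves the claim.

\emph{Step 3: counting.} Fix the random bits so that the protocol succeeds for at least $2/3$ of the strings $\sigma$. Estimate $\sigma_j$ by the nearer of the two points $\frac12e_j^\pm-u_j$ to the mean output of $\mathcal B_j$. These points are at least $\mu/2$ apart, so a wrong estimate contributes at least $k\mu^2/16$ to $\|X-z\|^2$. On success, the number of wrong estimates is at most $16\gamma^2n/(k\mu^2)\le96N/961<N/10$.

The inputs of $\mathcal B$ do not depend on $\sigma$. By (V), at most $2^H$ estimated strings occur, and a Hamming ball of radius $N/10$ contains at most $2^{N/2}$ strings. Thus $2^{H+N/2}\ge\frac23\,2^N$, which gives $B\ge N/(2\chi)-2$.

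\section{Proof of Theorem~\ref{th:jung}}\label{app:jung}

\emph{Part (i).} The function $\psi(c)=\frac1n\sum_i\min_{\|x-c\|\le1/2}f_i(x)$ is convex and $1$-Lipschitz. Let $x^0$ and $X^*$ attain $F_0$ and $F_\epsilon$ in the cube, and let $c^*$ be the center that (G2) provides for the components of $X^*$. The points $(1-\alpha_p)x^0+\alpha_px_i^*$ lie within $1/2$ of $(1-\alpha_p)x^0+\alpha_pc^*$. Hence
\[
\min_{[-R,R]^p}\psi\le(1-\alpha_p)F_0+\alpha_pF_\epsilon .
\]
As in \cite{tl}, minimize $\psi$ on the cube by the center-of-gravity method. Aggregate the subgradients with precision $\delta/(8pR)$ per entry, and the values with precision $\delta/4$. The $\delta/4$-minimizers have relative volume at least $(\delta/(8\sqrt pR))^p$. By (G3), within $O(p\log(pR/\delta))$ steps either one of them is cut off or a rounded subgradient vanishes. The centroid at that step is a $\delta/2$-minimizer, so the centroid $c$ with the least rounded value is a $\delta$-minimizer. Each node outputs a minimizer of its cost within distance $1/2$ of $c$. Every step has load $O(p\log(npR/\delta))$.

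\emph{Part (ii).} Nearly orthogonal vectors are used here as in the streaming bound of \cite{as}. Choose $\beta\in(0,1/2)$ so small that, with $r=(2+2\beta)^{-1/2}$,
\[
g:=2\alpha r(1-\beta)-1>0 .
\]
Put $\delta=\beta^2g/13$ and $N=\lfloor\min\{n/3,e^{\beta^2p/4}\}\rfloor$. There are $u_1,\dots,u_N\in\mathbb S$ with $|u_j^Tu_l|\le\beta$ for $j\ne l$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N(N-1)e^{-\beta^2p/2}<1$.

Take groups $\mathcal A_j,\mathcal B_j$ of size $k\ge n/(6N)$ as in Appendix~\ref{app:low}. Let $\sigma_j,\tau_j$ be independent Bernoulli variables of mean $\beta$. The costs are $\sigma_j\|x-u_j\|$ on $\mathcal A_j$, $\tau_j\|x+u_j\|$ on $\mathcal B_j$, and $0$ elsewhere. They satisfy Assumption~\ref{a1} with $G=1$ and $R=2$. Fix the random bits so that the protocol succeeds with probability at least $2/3$ over $(\sigma,\tau)$.

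Let $n_1=\sum_j(\sigma_j+\tau_j)$ and $n_2=\sum_j\sigma_j\tau_j$. Placing all nodes at $0$ shows that $\frac nkF_0\le n_1$. Now move $\mathcal A_j$ to $ru_j$ when $(\sigma_j,\tau_j)=(1,0)$, and $\mathcal B_j$ to $-ru_j$ when $(\sigma_j,\tau_j)=(0,1)$. This is feasible because $r\|u_j\pm u_l\|\le1$ for $j\ne l$. Hence $\frac nkF_\epsilon\le n_1-r(n_1-2n_2)$.

Let $d_j$ be the least distance from an output of $\mathcal A_j$ to $u_j$, and $d_j'$ the least distance from an output of $\mathcal B_j$ to $-u_j$, both truncated at $1$. On success, feasibility gives $d_j+d_j'\ge1$, and \eqref{frac} gives
\begin{equation}\label{h1}
\sum_j(\sigma_jd_j+\tau_jd_j')\le(1-\alpha r)n_1+2\alpha rn_2+6N\delta .
\end{equation}
Consider the four inequalities
\begin{equation}\label{h2}
\begin{gathered}
\sum_j\sigma_jd_j(\tau_j-\beta)\le\delta N,\qquad n_1\le(2\beta+\delta)N,\\
\sum_j\tau_jd_j'(\sigma_j-\beta)\le\delta N,\qquad|n_2-\beta^2N|\le\delta N.
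\end{gathered}
\end{equation}
Given $\sigma$, property (V) leaves at most $2^H$ candidates for $(d_1,\dots,d_N)$. By Hoeffding's inequality, each fixed candidate violates the first inequality with probability at most $e^{-2\delta^2N}$ over $\tau$. The same argument applies to $d'$. Using Hoeffding's inequality for $n_1$ and $n_2$ as well, we find that \eqref{h2} fails with probability at most $5\cdot2^He^{-\delta^2N}$.

Suppose that success and \eqref{h2} occur together. Then
\[
n_2\le\sum_j\sigma_j\tau_j(d_j+d_j')\le\beta\sum_j(\sigma_jd_j+\tau_jd_j')+2\delta N .
\]
Insert \eqref{h1} and the bounds on $n_1$ and $n_2$, and divide by $N$:
\begin{align*}
\beta^2-\delta&\le2\beta^2(1-\alpha r)+2\alpha r\beta^3+11\delta\\
&=\beta^2(1-g)+11\delta .
\end{align*}
This says $\beta^2g\le12\delta$, contrary to the choice of $\delta$. Hence \eqref{h2} fails whenever the protocol succeeds, so $5\cdot2^He^{-\delta^2N}\ge2/3$. It follows that $H\ge\delta^2N-3$ and $B\ge\delta^2N/\chi-4$. Since $N\ge\frac16\min\{n,e^{\beta^2p/4}\}$, the proof is complete.

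\end{document}
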